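\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,pifont}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rprox}{\operatorname{rprox}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ic}{\iota_C}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}
\newcommand{\hv}{\widehat v}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
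\newtheorem{remark}[theorem]{Remark}

\title{Stable and optimal inner loops\\ for nested proximal algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested algorithms replace the proximity operator of a sum of two convex functions by $M$ iterations of an inner loop. The exact operator is firmly nonexpansive, and we ask whether truncation preserves this property. For the Douglas-Rachford loop of Chaux, Pesquet and Pustelnik it does not. The worst-case Lipschitz constant of the truncated loop grows like $\sqrt M$, and it equals $(1+\sqrt M)/2$ in the Peaceman-Rachford case, already for a square constraint in the plane. As a result, the outer iterations can cycle on a strongly convex problem. We then construct an inner loop with no more proximal evaluations which is firmly nonexpansive for every $M$. When one of the functions is $R$-Lipschitz continuous, its duality gap is at most $\frac14R^2\tan^2\frac{\pi}{2M}$. We prove that no deterministic method with the same number of evaluations, stable or not, has a smaller dimension-free guarantee. Stability is therefore obtained at no cost in worst-case accuracy.
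\end{abstract}

\section{Introduction}

Variational methods in image recovery often combine a smooth data fidelity term, a nonsmooth penalty and a hard constraint, such as a range for the pixel values. Let $\HH$ be a real Hilbert space and let $\Gamma_0(\HH)$ be the class of proper lower semicontinuous convex functions from $\HH$ to $]-\infty,+\infty]$. Chaux, Pesquet and Pustelnik \cite{CPP} studied the following model.

\begin{problem}\label{pb:min}
Let $C\subset\HH$ be nonempty, closed and convex, let $f\in\Gamma_0(\HH)$, and let $g\colon\HH\to\RR$ be convex with a $\beta$-Lipschitz continuous gradient, $\beta>0$. Minimize $f+g$ over $C$.
\end{problem}

Write $\ic$ for the indicator function of $C$, $P_C$ for the projection onto $C$, and $\prox_hx$ for the minimizer of $h+\frac12\|\cdot-x\|^2$. A forward-backward step for Problem~\ref{pb:min} requires $\prox_{\ic+\gamma f}$. It is shown in \cite{CPP} that this operator may differ from $P_C\circ\prox_{\gamma f}$, and an inner Douglas-Rachford loop is proposed to compute it. The first iterate of the loop is $P_C\circ\prox_{\gamma f}$ and its limit is $\prox_{\ic+\gamma f}$. Both operators are nonexpansive. An implementation, however, uses one of the operators in between.

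The convergence theory of splitting methods rests on firm nonexpansiveness, that is, on the inequality $\|Jx-Jx'\|^2\le\scal{Jx-Jx'}{x-x'}$. The same inequality prevents a denoiser $J$ from amplifying perturbations of its input. This leads to our question.

\begin{problem}\label{pb:q}
How expansive can the truncated inner loop be, as a function of its input? Can a finite loop be firmly nonexpansive for all $f$ and $C$, and how much accuracy must be given up for this?
\end{problem}

Earlier work on inner loops has mostly concerned accuracy at a fixed input. The proximity operator of a sum can be computed by a Dykstra-like method \cite{BCdyk}. Accelerated methods reach a distance $O(1/M)$ to it, or a primal-dual gap $O(1/M^2)$, in $M$ iterations \cite{Nes,CP11,BT,CP15}. Lower bounds for proximal oracles are known up to constant factors \cite{WS}. The effect of the errors on the outer iterations is analysed in \cite{VSBV,BTB}. Chen and Loris \cite{CL} proved, in finite dimension, that a fixed number of unaccelerated primal-dual inner iterations suffices if these are averaged and warm-started. Nesting can also be avoided altogether \cite{Con,Vu,DY}.

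Dependence on the input has been studied mainly in connection with learning. Firmly nonexpansive or averaged denoisers are obtained by training in \cite{PRTW} and by constraining the weights in \cite{Has}. The robustness of unrolled proximal algorithms is investigated in \cite{LRP}. The proximal average \cite{Yu} is a firmly nonexpansive substitute for the proximity operator of a sum, but its error is reduced only by reducing the step-size. Lauga and Vaiter \cite{LV} give convergence conditions for splitting methods in terms of the Lipschitz constant of an inexact proximity operator. For smooth problems, derivatives of iterates can deteriorate before they converge \cite{SBGP,MKO}, and Nesterov's method can be exponentially unstable \cite{AK}. We know of no earlier determination of the Lipschitz constant asked for in Problem~\ref{pb:q}, and of no accelerated inner loop shown to be firmly nonexpansive.

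This paper answers Problem~\ref{pb:q}. Section~\ref{sec:tools} collects the tools. In Section~\ref{sec:inner}, we show that the Douglas-Rachford loop has a worst-case Lipschitz constant of order $\sqrt M$ (Theorem~\ref{th:DR}). We then construct a firmly nonexpansive loop (Theorem~\ref{th:main}) and prove that its duality gap is minimax optimal, constant included (Theorem~\ref{th:low}). Section~\ref{sec:outer} draws the consequences for Problem~\ref{pb:min}.

\section{Some properties of exact and approximate proximity operators}\label{sec:tools}

We set $\rprox_h=2\prox_h-\Id$. An operator is \emph{averaged} if it has the form $(1-\lambda)\Id+\lambda S$ with $\lambda\in\,]0,1[$ and $S$ nonexpansive. The following facts are classical.

\begin{proposition}[{\cite{BC}}]\label{p:class}
Let $h\in\Gamma_0(\HH)$.
\begin{enumerate}
\item $p=\prox_hx$ if and only if $x-p\in\partial h(p)$. The operator $\partial h$ is monotone, $\prox_h$ is firmly nonexpansive, and $\rprox_h$ is nonexpansive.
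\item\label{p:L} If $L$ is a bounded linear operator from a Hilbert space to $\HH$ with $LL^*=\Id$, then $\prox_{h\circ L}=\Id+L^*\circ(\prox_h-\Id)\circ L$.
\item\label{p:av} Firmly nonexpansive operators are averaged. So are $\Id-\gamma\nabla g$, for $g$ as in Problem~\ref{pb:min} and $\gamma\in\,]0,2/\beta[$, and the composition of two averaged operators.
\item\label{p:KM} If an averaged operator has a fixed point, its iterates converge weakly to one. A nonexpansive operator mapping a nonempty bounded closed convex set into itself has a fixed point.
\end{enumerate}
\end{proposition}

We measure the quality of an approximation $p$ of $\prox_hx$ by
\begin{equation}\label{eq:gap}
\gap_h(x,p)=\sup_{y\in\dom h}\big(h(p)-h(y)-\scal{x-p}{p-y}\big).
\end{equation}
This is the duality gap $h(p)+h^*(x-p)-\scal p{x-p}$ of the proximal problem. It is also the least $\varepsilon$ for which $x-p$ is an $\varepsilon$-subgradient of $h$ at $p$, which is the error criterion of \cite{VSBV}. Taking $y=\prox_hx$ and using $x-y\in\partial h(y)$ gives
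\begin{equation}\label{eq:gapdist}
\|p-\prox_hx\|^2\le\gap_h(x,p).
\end{equation}

The next lemma allows us to choose the derivative of a proximity operator independently at each point of a trajectory. Varying the curvature along a trajectory is also the source of the instability in \cite{AK}.

\begin{lemma}\label{l:real}
Let $(r_j)$ be a bounded family of at least two points of $\RR^2$ such that $\inf_{i\ne j}\|r_i-r_j\|>0$ for every $j$. Let $c_j,c_j'\in\RR^2$ satisfy $\|c_j\|=\|c_j'\|$. Then there is a Lipschitz continuous convex function $f\colon\RR^2\to\RR$ such that, for every $j$ and all $\epsilon$ in a neighbourhood of $0$ depending on $j$,
\[
\rprox_f(r_j+\epsilon c_j)=-\tfrac12r_j+\epsilon c_j'.
\]
\end{lemma}

\begin{proof}
Set $q_j=r_j/4$ and $d_j=\inf_{i\neq j}\|q_i-q_j\|$. Let $\Pi_j$ be the orthogonal projector onto $\spa\{c_j+c_j'\}$. Since $c_j-c_j'\perp c_j+c_j'$, we have $2\Pi_jc_j-c_j=c_j'$. Define $f=\sup_jf_j$, where
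\[
f_j(y)=\tfrac32\|y\|^2-\tfrac32\|y-q_j\|^2+\tfrac14d_j\|(\Id-\Pi_j)(y-q_j)\|.
\]
The first two terms form an affine function with gradient $3q_j$. The $f_j$ are thus convex, uniformly Lipschitz continuous and uniformly bounded at $0$. Hence $f$ is finite, convex and Lipschitz continuous.

Let $\|y-q_j\|\le d_j/4$, let $i\ne j$, and set $d=\|q_i-q_j\|\ge\max\{d_i,d_j\}$. Then $\|y-q_i\|\ge3d/4$, so that
\[
f_i(y)-\tfrac32\|y\|^2\le-\tfrac{21}{32}d^2<-\tfrac3{32}d^2\le f_j(y)-\tfrac32\|y\|^2 .
\]
Therefore $f=f_j$ near $q_j$. For small $|\epsilon|$, it follows that $3q_j+\epsilon(\Id-\Pi_j)c_j\in\partial f(q_j+\epsilon\Pi_jc_j)$. This means that $\prox_f(r_j+\epsilon c_j)=q_j+\epsilon\Pi_jc_j$, which gives the result.
\end{proof}

\section{Truncated computation of the proximity operator of a sum}\label{sec:inner}

\subsection{Douglas-Rachford approach}

\subsubsection{Algorithm \cite[Section 3.2.2 and Algorithm 4.2]{CPP}}

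We absorb the step-size $\gamma$ in $f$ and fix a relaxation parameter $\tau\in\,]0,2]$. With $\theta=\tau/2$, the inner loop of \cite{CPP} at the input $x$ reads
\begin{equation}\label{eq:DR}
z_0=\rprox_fx,\qquad
\begin{cases}
p_m=P_C\big((z_m+x)/2\big),\\
z_{m+1}=(1-\theta)z_m+\theta\rprox_f(2p_m-z_m).
\end{cases}
\end{equation}
After $M$ iterations it returns $D_M(x)=p_{M-1}$. In particular, $D_1=P_C\circ\prox_f$. Under a qualification condition, which holds when $f$ is finite, $D_M(x)\to\prox_{\ic+f}x$ for every $x$ \cite[Proposition 3.8]{CPP}.

\subsubsection{Lipschitz constant of $D_M$}

Define
\begin{equation}\label{eq:zeta}
\zeta_0=1,\qquad\zeta_{m+1}=(1-\theta)\zeta_m+\theta\sqrt{1+\zeta_m^2},\qquad
\omega_M=\theta\sqrt{1+\zeta_{M-2}^2}\quad(M\ge2).
\end{equation}
Then $\zeta_{m+1}^2=\zeta_m^2+\theta-\theta(1-\theta)\big(\sqrt{1+\zeta_m^2}-\zeta_m\big)^2$. As $\zeta_m\ge1$, the last square is less than $1/5$, whence
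\begin{equation}\label{eq:zetab}
1+\tfrac15\theta(4+\theta)m\le\zeta_m^2\le1+\theta m.
\end{equation}
Thus $\zeta_{M-1}$ and $\omega_M$ are both of order $\sqrt M$, and both equal $\sqrt M$ when $\tau=2$. We denote by $(e_1,e_2)$ the canonical basis of $\RR^2$.

\begin{theorem}\label{th:DR}
Let $\tau\in\,]0,2]$.
\begin{enumerate}
\item\label{DRi} For all $\HH$, $C$, $f$ and $M\geq1$, we have $\Lip D_M\le(1+\zeta_{M-1})/2$.
\item\label{DRii} Let $\HH=\RR^2$ and $C=[-1,1]^2$, and let $(\ell_M)_{M\ge2}$ be real numbers with $|2\ell_M-1|\le\omega_M$. There are a Lipschitz continuous convex function $f$ and points $(\bar x_M)_{M\ge2}$ such that, for each $M\ge2$ and all sufficiently small $|\epsilon|$,
\[
D_M(\bar x_M+\epsilon e_1)=e_2+\ell_M\,\epsilon\,e_1 .
\]
\end{enumerate}
In particular, a single function $f$ gives $\Lip D_M\ge(1+\omega_M)/2$ for all $M\ge2$. When $\tau=2$, the largest possible value of $\Lip D_M$ is exactly $(1+\sqrt M)/2$.
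\end{theorem}

\begin{proof}
\ref{DRi}: Let $\Delta$ denote the difference between the values of a variable for two inputs. Firm nonexpansiveness of $P_C$ gives $2\|\Delta p_m\|^2\le\scal{\Delta p_m}{\Delta z_m+\Delta x}$. Therefore
\[
\|2\Delta p_m-\Delta z_m\|^2\le\|\Delta z_m\|^2+4\scal{\Delta p_m}{\Delta x-\Delta p_m}\le\|\Delta z_m\|^2+\|\Delta x\|^2 .
\]
Since $\rprox_f$ is nonexpansive, induction yields $\|\Delta z_m\|\le\zeta_m\|\Delta x\|$. Finally, $\|\Delta p_{M-1}\|\le(\|\Delta z_{M-1}\|+\|\Delta x\|)/2$.

\ref{DRii}: Set $\nu=1-\theta/2$ and choose positive numbers $(a_M)_{M\ge2}$ with $2a_{M+1}<a_M\nu^M$. Consider the points
\[
\bar x_M=(4+2a_M)e_2,\qquad r_{M,m}=(4+a_M\nu^m)e_2\qquad(M\ge2,\ 0\le m\le M-2).
\]
Their second coordinates can be listed as one strictly decreasing sequence, so Lemma~\ref{l:real} applies to them. Choose a unit vector $n_M$ with $\omega_M\scal{n_M}{e_1}=2\ell_M-1$, and prescribe the following pairs:
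\[
\begin{array}{l|c|c}
\text{point}&c&c'\\\hline
\bar x_M&e_1&e_2\\
r_{M,m},\ m<M-2&e_1-\zeta_me_2&(1+\zeta_m^2)^{1/2}\,e_2\\
r_{M,M-2}&e_1-\zeta_{M-2}e_2&(1+\zeta_{M-2}^2)^{1/2}\,n_M
\end{array}
\]
Let $f$ be given by the lemma. Fix $M$ and let $x=\bar x_M+\epsilon e_1$ with $|\epsilon|$ small. We claim that
\begin{equation}\label{eq:traj}
z_m=-(2+a_M\nu^m)e_2+\epsilon\zeta_me_2\qquad(0\le m\le M-2).
\end{equation}
For $m=0$, this follows from the first row of the table. Suppose that it holds for $m$. At $\epsilon=0$, the second coordinate of $(z_m+x)/2$ is at least $1+a_M/2$. Hence, for small $|\epsilon|$,
\[
p_m=e_2+\tfrac12\epsilon e_1,\qquad 2p_m-z_m=r_{M,m}+\epsilon(e_1-\zeta_me_2).
\]
If $m<M-2$, the second row and \eqref{eq:zeta} give \eqref{eq:traj} for $m+1$. If $m=M-2$, the third row gives
\[
z_{M-1}=-(2+a_M\nu^{M-1})e_2+\epsilon\big((1-\theta)\zeta_{M-2}e_2+\omega_Mn_M\big).
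\]
Projecting once more, we obtain $p_{M-1}=e_2+\frac12\big(1+\omega_M\scal{n_M}{e_1}\big)\epsilon e_1=e_2+\ell_M\epsilon e_1$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item In the example, the perturbation accumulates in the direction normal to $C$, where the projection hides it. The last reflection turns it into a tangential direction.
\item The other inner loop of \cite{CPP}, which computes $\prox_{\ic+g}x$, behaves differently. Its unrelaxed step is $y\mapsto P_C\big((y-\gamma\nabla g(y)+\gamma x)/(1+\gamma)\big)$ with $\gamma<2/\beta$. By induction, all its iterates are nonexpansive functions of $x$ if the initial point is.
\end{enumerate}
\end{remark}

\subsection{A firmly nonexpansive approach}

\subsubsection{Algorithm}

Let $h_1,h_2\in\Gamma_0(\HH)$ be such that $h=h_1+h_2$ is proper. Fix $M\ge2$ and set
\begin{equation}\label{eq:par}
\alpha=\frac{\pi}{2M},\quad\rho=\cot^2\alpha,\quad
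\xi_k=\sin\alpha\,\sin\big((2k-1)\alpha\big),\quad\eta_k=\tan\alpha\,\sin(2k\alpha).
\end{equation}
The weights $\xi_1,\dots,\xi_M$ and $\eta_1,\dots,\eta_{M-1}$ are positive. Besides $x$, the algorithm takes as input a guess $v$ for a subgradient of $h_2$ at $\prox_hx$. One may always use $v=0$.

\begin{algorithm}\label{algo}\hfill
\begin{itemize}
\item[\ding{192}] Set $s_0=x$ and $v_0=v$.
\item[\ding{193}] For $k=1,\dots,M$
\begin{itemize}
\item[a)] With $\sigma_k=1/((1+\rho)\xi_k)$, compute $p_k=\prox_{\sigma_kh_1}\big(\sigma_k(s_{k-1}-v_{k-1})\big)$.
\item[b)] Set $s_k=s_{k-1}-2\xi_kp_k$ and $v_{k-\frac12}=v_{k-1}+2\rho\xi_kp_k$.
\item[c)] If $k<M$, with $\sigma_k'=1/(\rho\eta_k)$, compute $q_k=\prox_{\sigma'_kh_2}(\sigma_k'v_{k-\frac12})$ and set $v_k=v_{k-\frac12}-2\rho\eta_kq_k$.
\end{itemize}
\item[\ding{194}] Set $\hp=\sum_{k=1}^M\xi_kp_k$, $\ \hq=\sum_{k=1}^{M-1}\eta_kq_k$ and $\hv=v+\rho(\hp-\hq)$.
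\item[\ding{195}] Return $J_M(x,v)=(\hp,\hv)$.
\end{itemize}
\end{algorithm}

The algorithm makes $M$ proximal evaluations of $h_1$ and $M-1$ of $h_2$. Only the pair $(s_k,v_k)$ needs to be updated, because
\begin{equation}\label{eq:final}
s_M=x-2\hp,\qquad v_{M-\frac12}=2\hv-v .
\end{equation}
For example, when $M=2$ and $v=0$, the output is
\[
\hp=\tfrac12\Big(p_1+\prox_{h_1}\big(x-2(p_1-\prox_{h_2}p_1)\big)\Big),\qquad p_1=\prox_{h_1}x .
\]

Steps \ding{193}a) and \ding{193}c) are equivalent to the inclusions
\begin{equation}\label{eq:incl}
u_k\in\partial h_1(p_k),\qquad w_k\in\partial h_2(q_k),
\end{equation}
where
\begin{equation}\label{eq:uw}
u_k=s_{k-1}-v_{k-1}-(1+\rho)\xi_kp_k,\qquad w_k=v_{k-\frac12}-\rho\eta_kq_k .
\end{equation}
As in the analysis of resolvent splittings \cite{Ryu,MT}, we will add up one inequality for each evaluation. The required algebra is contained in the following lemma.

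\begin{lemma}\label{l:id}
Let $x$, $v$, $p_1,\dots,p_M$, $q_1,\dots,q_{M-1}$ be arbitrary vectors of $\HH$. Define all the other variables by the linear formulas of Algorithm~\ref{algo} and by \eqref{eq:uw}.
\begin{enumerate}
\item\label{idi} $\sum_k\xi_k=\sum_k\eta_k=1$. If all the $p_k$ and $q_k$ are equal to $p$, then $u_k=x-v-p$ and $w_k=v$ for all $k$, and $(\hp,\hv)=(p,v)$.
\item\label{idii} For every $y\in\HH$,
\begin{equation}\label{eq:id}
\sum_{k=1}^M\xi_k\scal{u_k}{p_k-y}+\sum_{k=1}^{M-1}\eta_k\scal{w_k}{q_k-y}
=\scal{x-\hp}{\hp-y}+\frac1\rho\scal{v-\hv}{\hv}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{idi}: By telescoping, the partial sums of the weights are
\[
X_k=\sum_{i\le k}\xi_i=\sin^2(k\alpha),\qquad
Y_k=\sum_{i\le k}\eta_i=\frac{\sin(k\alpha)\sin((k+1)\alpha)}{\cos\alpha}.
\]
Since $M\alpha=\pi/2$, we get $X_M=Y_{M-1}=1$. If all the $p_k$ and $q_k$ equal $p$, then $\hp=\hq=p$, $\hv=v$, and
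\[
u_k=x-v-\big((1+\rho)(X_{k-1}+X_k)-2\rho Y_{k-1}\big)p,\qquad
w_k=v+\rho(2X_k-Y_{k-1}-Y_k)p .
\]
We have $Y_{k-1}+Y_k=2X_k$, because $\sin((k-1)\alpha)+\sin((k+1)\alpha)=2\cos\alpha\sin(k\alpha)$. Next, apply the identity
\[
\sin^2a+\sin^2b-2\cos(b-a)\sin a\sin b=\sin^2(b-a)
\]
with $a=(k-1)\alpha$ and $b=k\alpha$, and divide by $\sin^2\alpha$. This gives $(1+\rho)(X_{k-1}+X_k)-2\rho Y_{k-1}=1$.

\ref{idii}: Let $E(s,v)=\|s\|^2+\rho^{-1}\|v\|^2$. Expanding the squares gives
\begin{align*}
E(s_{k-1},v_{k-1})-E(s_k,v_{k-\frac12})&=4\xi_k\scal{u_k}{p_k},\\
E(s_k,v_{k-\frac12})-E(s_k,v_k)&=4\eta_k\scal{w_k}{q_k}.
\end{align*}
Summing and using \eqref{eq:final} proves \eqref{eq:id} for $y=0$. Now subtract $y$ from $x$ and from all the $p_k$ and $q_k$. By linearity and \ref{idi}, this leaves $u_k$, $w_k$ and $\hv$ unchanged, and it replaces $\hp$ by $\hp-y$. The case already proved, applied to the shifted vectors, is \eqref{eq:id}.
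\end{proof}

\begin{theorem}\label{th:main}
Let $M\ge2$ and $(\hp,\hv)=J_M(x,v)$. Then $\hp\in\dom h_1$, and the following hold.
\begin{enumerate}
\item\label{mi} $J_M$ is firmly nonexpansive on $\HH\times\HH$ for the norm $(\|x\|^2+\rho^{-1}\|v\|^2)^{1/2}$. For each fixed $v$, the map $x\mapsto\hp$ is firmly nonexpansive on $\HH$.
\item\label{mii} Let $p^*=\prox_hx$, and suppose that $v^*\in\partial h_2(p^*)$ satisfies $x-p^*-v^*\in\partial h_1(p^*)$. Then $J_M(x,v^*)=(p^*,v^*)$ and
\[
\|\hp-p^*\|\le\frac12\tan\Big(\frac{\pi}{2M}\Big)\,\|v-v^*\| .
\]
\item\label{miii} If $h_2$ is $R$-Lipschitz continuous on $\HH$ and $v=0$, then
\[
\gap_h(x,\hp)\le\frac{R^2}4\tan^2\Big(\frac{\pi}{2M}\Big).
\]
\item\label{miv} If $\hv=v$, then $\hp=\prox_hx$.
\end{enumerate}
\end{theorem}

\begin{proof}
The point $\hp$ is a convex combination of the points $p_k\in\dom h_1$.

\ref{mi}: Apply \eqref{eq:id} with $y=0$ to the differences between two runs of the algorithm. By \eqref{eq:incl} and monotonicity, the left-hand side is nonnegative. Hence
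\begin{equation}\label{eq:fne}
\|\Delta\hp\|^2+\rho^{-1}\|\Delta\hv\|^2\le\scal{\Delta\hp}{\Delta x}+\rho^{-1}\scal{\Delta\hv}{\Delta v}.
\end{equation}
This is the first claim. The second follows by taking $\Delta v=0$.

\ref{mii}: For the input $(x,v^*)$, Lemma~\ref{l:id}\ref{idi} shows that the choice $p_k\equiv q_k\equiv p^*$ satisfies \eqref{eq:incl}. These inclusions determine $p_1,q_1,p_2,\dots$ successively, so $J_M(x,v^*)=(p^*,v^*)$. Now \eqref{eq:fne} with $\Delta x=0$ gives
\[
\|\hp-p^*\|^2\le\rho^{-1}\scal{\Delta\hv}{\Delta v-\Delta\hv}\le\|v-v^*\|^2/(4\rho).
\]

\ref{miii} and \ref{miv}: Let $y\in\dom h$. The subgradient inequalities given by \eqref{eq:incl}, Jensen's inequality and \eqref{eq:id} yield
\begin{equation}\label{eq:key}
h_1(\hp)+h_2(\hq)-h(y)\le\scal{x-\hp}{\hp-y}+\rho^{-1}\scal{v-\hv}{\hv}.
\end{equation}
Under the assumptions of \ref{miii}, set $d=\|\hp-\hq\|$. The last term of \eqref{eq:key} equals $-\rho d^2$, and $h_2(\hp)\le h_2(\hq)+Rd$. Thus $\gap_h(x,\hp)\le Rd-\rho d^2\le R^2/(4\rho)$. Under the assumption of \ref{miv}, we have $\hp=\hq$. Then \eqref{eq:key} gives $\gap_h(x,\hp)\le0$, and \eqref{eq:gapdist} applies.
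\end{proof}

\subsubsection{Computation of $\prox_{\ic+f}$}

With $(h_1,h_2)=(\ic,f)$, the output $\hp$ always lies in $C$. If $f$ is $R$-Lipschitz continuous and $v=0$, then $x\mapsto\hp$ is a firmly nonexpansive map within distance $\frac R2\tan\frac\pi{2M}\sim\frac{\pi R}{4M}$ of $\prox_{\ic+f}$, uniformly on $\HH$.

With $(h_1,h_2)=(f,\ic)$ and $v=0$, the output need not lie in $C$. On the other hand, it is exact whenever $\prox_fx\in C$, by Theorem~\ref{th:main}\ref{mii} with $v^*=0$. This is the property which motivates the initialization of \eqref{eq:DR} in \cite{CPP}.

\begin{remark}\
\begin{enumerate}
\item The proof of Theorem~\ref{th:main}\ref{mi} uses only the monotonicity of each evaluation separately. The map $J_M$ therefore remains firmly nonexpansive if every evaluation uses a different convex function or maximally monotone operator, as in an unrolled network with learned layers.
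\item Penalties $f\circ L$ with $L\colon\HH\to\GG$ and $\|L\|\le1$, such as the discrete total variation, are covered by the dilation of \cite{OV}. Let $B=(\Id-LL^*)^{1/2}$. On $\HH\times\GG$, take $h_1=\iota_{C\times\{0\}}$, $h_2(p,p')=f(Lp+Bp')$ and the input $(x,0)$. Proposition~\ref{p:class}\ref{p:L} gives the proximity operators of $h_2$. When $v=0$, the second component of $v_k$ has the form $Bc_k$, and updating $c_k$ requires only $B^2$. No square root has to be computed.
\end{enumerate}
\end{remark}

\subsection{Optimality}

We now compare Algorithm~\ref{algo} with methods on which no stability requirement is imposed. A \emph{deterministic method with $M-1$ evaluations} knows $C$, $x$ and $R$. For $j=1,\dots,M-1$, it chooses $\mu_j>0$ and $z_j\in\HH$ as arbitrary functions of the previous answers, and it receives $\prox_{\mu_jf}z_j$. It then returns a point $z_M$. It may use $P_C$ as often as it wishes.

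The proof follows Nemirovsky's approach \cite{Nem}, which combines an extremal problem for polynomials with an adversarial choice of coordinates. The extremal problem associated with \eqref{eq:gap} is treated in Appendix~\ref{ap}. It gives the following result.

\begin{lemma}\label{l:poly}
Let $M\ge2$, $R>0$ and $0<\kappa<\tan^2\frac\pi{2M}$. There are a diagonal $M\times M$ matrix $T$ with diagonal entries in $]0,1]$ and a vector $y\in\RR^M$ such that
\[
R\|T^{1/2}a\|+\scal a{a-y}>\frac{\kappa R^2}4\qquad\text{for all }a\in y+\spa\{Ty,\dots,T^{M-1}y\}.
\]
\end{lemma}

\begin{theorem}\label{th:low}
Let $M\ge2$, $R>0$, $\HH=\RR^{2M}\times\RR^{2M}$, $C=\RR^{2M}\times\{0\}$ and $x=0$. Every deterministic method with $M-1$ evaluations satisfies
\[
\sup_f\ \gap_{\ic+f}(x,z_M)\ge\frac{R^2}4\tan^2\Big(\frac\pi{2M}\Big),
\]
where $f$ ranges over the $R$-Lipschitz continuous convex functions on $\HH$. Algorithm~\ref{algo} with $(h_1,h_2)=(\ic,f)$ and $v=0$ achieves equality.
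\end{theorem}

\begin{proof}
Take $\kappa$, $T$ and $y$ as in Lemma~\ref{l:poly}, and set $b=T^{1/2}y$. Given linear isometries $Q,Q'\colon\RR^M\to\RR^{2M}$, define
\[
A(p,p')=T^{1/2}Q^*p+(\Id-T)^{1/2}Q'^*p',\qquad f(z)=R\|Az-b\| .
\]
Since $AA^*=\Id$, the function $f$ is $R$-Lipschitz continuous. By Proposition~\ref{p:class}\ref{p:L},
\begin{equation}\label{eq:ans}
\prox_{\mu f}z=z-\frac{\mu R}{\max\{\mu R,\|Az-b\|\}}\,A^*(Az-b).
\end{equation}
For $0\le j\le M-1$, set
\[
N_j=\spa\{T^ib\mid0\le i<j\},\qquad K_j=T^{1/2}N_j,\qquad K'_j=(\Id-T)^{1/2}N_j,
\]
and set $K_M=K_M'=\RR^M$. We construct $Q$ and $Q'$ on these increasing subspaces while the method runs. Write $z_j=(p_j,p_j')$.

At stage $j\in\{1,\dots,M\}$, the map $Q$ is defined on $K_{j-1}$, the map $Q'$ is defined on $K'_{j-1}$, and the method has produced $z_1,\dots,z_j$. Extend $Q$ isometrically to $K_j$ so that $Q(K_j\cap K_{j-1}^\perp)$ is orthogonal to $p_1,\dots,p_j$. This is possible because $\dim K_j+j\le2M$. Extend $Q'$ to $K_j'$ in the same way, using $p_1',\dots,p_j'$.

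Whatever happens at later stages, these rules ensure that the final map $Q$ sends $K_{j-1}^\perp$ into $\{p_j\}^\perp$, and similarly for $Q'$. Hence
\begin{equation}\label{eq:chain}
Q^*p_j=(Q|_{K_{j-1}})^*p_j\in K_{j-1},\qquad Q'^*p'_j=(Q'|_{K'_{j-1}})^*p'_j\in K'_{j-1}.
\end{equation}
For $j<M$, the vector $Az_j-b$ is therefore known at stage $j$. It belongs to $TN_{j-1}+(\Id-T)N_{j-1}+\RR b\subset N_j$, so $A^*(Az_j-b)$ involves only $Q|_{K_j}$ and $Q'|_{K_j'}$. We can thus answer the $j$th query by \eqref{eq:ans}, and this answer is correct for the final function $f$.

Consider the output. If $p'_M\neq0$, the gap is infinite. Otherwise, set $a=y-Q^*p_M$. By \eqref{eq:chain}, $a\in y+K_{M-1}=y+\spa\{Ty,\dots,T^{M-1}y\}$. The function $\ic+f$ vanishes at $(Qy,0)$. Using this point in \eqref{eq:gap}, together with $\|p_M\|\ge\|Q^*p_M\|$, we get
\begin{align*}
\gap_{\ic+f}(0,z_M)&\ge R\|T^{1/2}a\|+\|p_M\|^2-\scal{Q^*p_M}y\\
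&\ge R\|T^{1/2}a\|+\scal a{a-y}>\kappa R^2/4 .
\end{align*}
Letting $\kappa$ increase to $\tan^2\frac\pi{2M}$ proves the lower bound. The last assertion follows from Theorem~\ref{th:main}\ref{miii}.
\end{proof}

\subsection{Discussion}

The two loops have essentially the same cost per iteration. Loop \eqref{eq:DR} can be stopped at any time, but it may amplify a perturbation of its input by a factor of order $\sqrt M$. Algorithm~\ref{algo} needs $M$ in advance and uses varying proximal parameters. In return, it is firmly nonexpansive and has the smallest possible worst-case gap.

The optimality statement concerns the criterion \eqref{eq:gap}, deterministic methods, and a dimension which may grow with $M$. We do not claim that the constant in Theorem~\ref{th:main}\ref{mii} is optimal. For $\tau<2$, Theorem~\ref{th:DR} determines the worst Lipschitz constant only up to a factor depending on $\tau$.

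\section{Minimization of $f+g+\ic$ with a fixed number of inner iterations}\label{sec:outer}

We return to Problem~\ref{pb:min} and fix a step-size $\gamma\in\,]0,2/\beta[$.

\subsection{First method: the Douglas-Rachford loop}

With constant parameters and no outer relaxation, Algorithm 4.2 of \cite{CPP} is
\begin{equation}\label{eq:outDR}
x_0\in C,\qquad x_{n+1}=D_M\big(x_n-\gamma\nabla g(x_n)\big),
\end{equation}
where $D_M$ is built from $C$ and $\gamma f$. Let $g=\frac\beta2\|\cdot-c\|^2$ with $c\in\HH$. The iteration is then a strict contraction when $M=1$, and also when $D_M$ is replaced by the exact proximity operator. For intermediate values of $M$, it need not converge.

\begin{proposition}\label{p:cycle}
Suppose that $M\geq2$, $\gamma\beta\ne1$ and $\omega_M\ge(3-\gamma\beta)/|\gamma\beta-1|$. Let $C=[-1,1]^2$. There are a Lipschitz continuous convex function $f$ and a point $c\in\RR^2$ such that \eqref{eq:outDR}, with $g=\frac\beta2\|\cdot-c\|^2$, has a nonconstant orbit of period two.
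\end{proposition}

\begin{proof}
The number $\ell_M=1/(\gamma\beta-1)$ satisfies $|2\ell_M-1|\le\omega_M$. Let $\gamma f$ be the function given by Theorem~\ref{th:DR}\ref{DRii}, the other slopes being set to $1/2$. Choose $c$ such that $(1-\gamma\beta)e_2+\gamma\beta c=\bar x_M$. The gradient step maps $e_2+\epsilon e_1$ to $\bar x_M+(1-\gamma\beta)\epsilon e_1$. For all small $|\epsilon|$, the operator $D_M$ maps this point to $e_2-\epsilon e_1$.
\end{proof}

For any $\tau$ and any $\gamma\beta\neq1$, the condition holds for all large $M$. The experiments in \cite[Section 5.3.2]{CPP} use $\tau=1$ and $\gamma\beta=1.99$. For these values, \eqref{eq:zetab} shows that it holds for every $M\ge7$. With $\tau=2$ and the same step-size, it holds for every $M\ge2$. The cycles constructed here have small amplitude. They do not contradict \cite[Proposition 4.2]{CPP}, where the number of inner iterations may grow with $n$.

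\subsection{Second method: the firmly nonexpansive loop}

Let $J_M$ be given by Algorithm~\ref{algo} with $(h_1,h_2)=(\ic,\gamma f)$, where $C\cap\dom f\neq\varnothing$.

\begin{algorithm}\label{algo2}\hfill
\begin{itemize}
\item[\ding{192}] Choose $M\ge2$ and $x_0\in C$. Set $v^{(0)}=0$ and $n=0$.
\item[\ding{193}] Compute $(x_{n+1},\hv^{(n)})=J_M\big(x_n-\gamma\nabla g(x_n),v^{(n)}\big)$.
\item[\ding{194}] Set $v^{(n+1)}=0$ (cold start) or $v^{(n+1)}=\hv^{(n)}$ (warm start).
\item[\ding{195}] Increase $n$ by one and return to \ding{193}.
\end{itemize}
\end{algorithm}

All the iterates lie in $C$. The idea of carrying the dual variable from one loop to the next comes from \cite{CL}. Here its analysis reduces to the theory of averaged operators.

\begin{proposition}\label{p:outer}
Let $M\ge2$.
\begin{enumerate}
\item\label{oi} Suppose that $C$ is bounded and that $f$ is $R$-Lipschitz continuous. With cold starts, $(x_n)_{n\in\NN}$ converges weakly to a point $x_\infty\in C$ such that
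\[
(f+g)(x_\infty)-\min_C(f+g)\le\frac{\gamma R^2}4\tan^2\Big(\frac\pi{2M}\Big).
\]
\item\label{oii} Suppose that $0\in\partial f(\widetilde x)+\nabla g(\widetilde x)+\partial\ic(\widetilde x)$ for some $\widetilde x$. With warm starts, $(x_n)_{n\in\NN}$ converges weakly to a solution to Problem~\ref{pb:min}.
\item\label{oiii} In the setting of \ref{oii}, suppose also that $f$ is $R$-Lipschitz continuous and that $\gamma\le1/\beta$. Then, for every $N\ge1$,
\[
(f+g)\Big(\frac1N\sum_{n=1}^Nx_n\Big)-\min_C(f+g)\le\frac{\|x_0-\widetilde x\|^2+\gamma^2R^2\tan^2\frac\pi{2M}}{2\gamma N}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{oi}: By Theorem~\ref{th:main}\ref{mi} and Proposition~\ref{p:class}\ref{p:av}, the map $x_n\mapsto x_{n+1}$ is averaged. It takes its values in $C$, so Proposition~\ref{p:class}\ref{p:KM} gives weak convergence to a fixed point $x_\infty$. By Theorem~\ref{th:main}\ref{miii}, for every $y\in C$,
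\[
\gamma f(x_\infty)-\gamma f(y)+\gamma\scal{\nabla g(x_\infty)}{x_\infty-y}\le\gamma^2R^2/(4\rho).
\]
The convexity of $g$ gives the claim.

\ref{oii}: The map $(x,v)\mapsto J_M(x-\gamma\nabla g(x),v)$ is averaged for the norm of Theorem~\ref{th:main}\ref{mi}. Choose $v^*\in\gamma\partial f(\widetilde x)$ with $-\gamma\nabla g(\widetilde x)-v^*\in\partial\ic(\widetilde x)$. By Theorem~\ref{th:main}\ref{mii}, $(\widetilde x,v^*)$ is a fixed point. Hence the iterates converge weakly to a fixed point $(x,v)$. By Theorem~\ref{th:main}\ref{miv}, $x=\prox_{\ic+\gamma f}(x-\gamma\nabla g(x))$, so $x$ solves Problem~\ref{pb:min}.

\ref{oiii}: Let $\hq^{(n)}$ be the point $\hq$ of the $n$th loop. Convexity and the descent lemma give
\[
g(x_{n+1})-g(\widetilde x)\le\scal{\nabla g(x_n)}{x_{n+1}-\widetilde x}+\tfrac\beta2\|x_{n+1}-x_n\|^2 .
\]
Multiply by $\gamma$ and add \eqref{eq:key} with $y=\widetilde x$. Since $\gamma\beta\le1$, we obtain
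\[
\gamma\big(f(\hq^{(n)})+g(x_{n+1})-(f+g)(\widetilde x)\big)\le V_n-V_{n+1},
\]
where $V_n=\frac12\|x_n-\widetilde x\|^2+\frac1{2\rho}\|v^{(n)}\|^2$. Moreover, $\sum_{n<N}(x_{n+1}-\hq^{(n)})=v^{(N)}/\rho$. Sum over $n<N$, and use Jensen's inequality and the Lipschitz continuity of $f$. The left-hand side of the claimed bound, multiplied by $\gamma N$, is then at most
\[
\frac12\|x_0-\widetilde x\|^2+\frac{\gamma R}\rho\|v^{(N)}\|-\frac1{2\rho}\|v^{(N)}\|^2\le\frac12\|x_0-\widetilde x\|^2+\frac{\gamma^2R^2}{2\rho}.\qedhere
\]
\end{proof}

The hypothesis in \ref{oii} holds under the assumptions of \cite[Proposition 4.2]{CPP}, by the subdifferential sum rule. The bound in \ref{oiii} is the usual bound for the exact forward-backward algorithm, plus a term of order $1/(M^2N)$.

\section{Conclusion}

Two questions about truncated inner loops have been answered.

The first concerns the Douglas-Rachford loop of \cite{CPP}. Although its first iterate and its limit are nonexpansive, its $M$th iterate can have a Lipschitz constant of order $\sqrt M$, and no larger. This is enough to destroy the convergence of the outer iterations when $M$ is fixed.

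The second concerns the cost of avoiding this behaviour. Algorithm~\ref{algo} is firmly nonexpansive for every $M$, and it attains the minimax duality gap $\frac14R^2\tan^2\frac\pi{2M}$ among all deterministic methods. These are worst-case results, and we have not compared the two loops numerically on images. It would be interesting to know whether stability and exact optimality remain compatible for sums of three or more functions.

\appendix
\section{Proof of Lemma \ref{l:poly}}\label{ap}

Let $\alpha=\pi/(2M)$, and let $\mathcal P$ be the affine space of real polynomials $P$ of degree at most $M-1$ with $P(0)=1$. For $P\in\mathcal P$, set $\widetilde P(t)=(1+t/\kappa)P(t)$.

The function $t(\phi)=1-\cos^2\phi/\cos^2\alpha$ increases from $-\tan^2\alpha$ to $1$ on $[0,\pi/2]$. Set $t_j=t(j\alpha)$, so that $0=t_1<t_2<\dots<t_M=1$. Since $\cos(2M\phi)$ is a polynomial of degree $M$ in $\cos^2\phi$, there is a polynomial $S$ of degree $M$ with $S(t(\phi))=\sin^2(M\phi)$. It satisfies
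\[
S(t_j)=1\ \ (j\text{ odd}),\qquad S(t_j)=0\ \ (j\text{ even}),\qquad S'(0)=0,\qquad S(-\kappa)>0 .
\]
The last inequality holds because $-\kappa=t(\phi)$ for some $\phi\in\,]0,\alpha[$.

\medskip
\noindent\emph{Step 1: there is $\delta\in\,]0,t_2[$ such that no $P\in\mathcal P$ satisfies $0\le\widetilde P\le1$ on $Z=\{\delta,t_2,\dots,t_M\}$.}

Otherwise, such polynomials exist for a sequence $\delta\to0$. They are bounded at the $M$ points $t_1,\dots,t_M$, so a subsequence converges to some $P\in\mathcal P$. The limit satisfies $0\le\widetilde P(t_j)\le1$ for all $j$. Passing to the limit in $(\widetilde P(\delta)-\widetilde P(0))/\delta\le0$ also gives $\widetilde P'(0)\le0$.

As $S(0)=\widetilde P(0)$, the quotient $W(t)=(S(t)-\widetilde P(t))/t$ is a polynomial of degree at most $M-1$. Since $\widetilde P(-\kappa)=0$ and $W(0)=-\widetilde P'(0)$, we have
\[
W(-\kappa)<0,\qquad(-1)^{j+1}W(t_j)\ge0\quad(1\le j\le M).
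\]
In the divided difference of $W$ at the $M+1$ points $-\kappa<t_1<\dots<t_M$, all the nonzero terms thus have the same sign, and the first term is nonzero. This contradicts $\deg W\le M-1$.

\medskip
\noindent\emph{Step 2: choice of $T$ and $y$.}

For $t\in Z$, define the convex function
\[
\psi_t(P)=(1+t/\kappa)P(t)^2-P(t)=P(t)\big(\widetilde P(t)-1\big)\qquad(P\in\mathcal P).
\]
We have $\psi_t(P)\le0$ if and only if $0\le\widetilde P(t)\le1$. By Step 1, $\max_{t\in Z}\psi_t$ is positive on $\mathcal P$. It is also continuous and coercive, so it has a positive minimum $c$.

We use the theorem of the alternative \cite[Theorem 21.1]{Roc}: if finitely many finite convex functions are never simultaneously negative on a convex set, then some convex combination of them is nonnegative there. Applied to the functions $\psi_t-c$, it gives weights $\lambda_t\ge0$ with $\sum_{t\in Z}\lambda_t\psi_t\ge c$ on $\mathcal P$.

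Let $T=\operatorname{diag}(t)_{t\in Z}$ and $y=s(\sqrt{\lambda_t})_{t\in Z}$, where $s>0$ will be chosen below. Set
\[
\mathcal A=\{P(T)y\mid P\in\mathcal P\}=y+\spa\{Ty,\dots,T^{M-1}y\}.
\]
For $a=P(T)y$, we have
\[
F(a):=\kappa^{-1}\|T^{1/2}a\|^2+\scal a{a-y}=s^2\sum_{t\in Z}\lambda_t\psi_t(P)>0 .
\]

\medskip
\noindent\emph{Step 3: scaling.}

Let $a_0$ be the minimizer of the strongly convex function $F$ on $\mathcal A$. It is nonzero because $F(a_0)>0$, and it is proportional to $s$. Since $T$ is invertible, we can choose $s$ so that $\|T^{1/2}a_0\|=\kappa R/2$. The convex function $G(a)=R\|T^{1/2}a\|+\scal a{a-y}$ then has the same gradient as $F$ at $a_0$. Hence $a_0$ also minimizes $G$ on $\mathcal A$, and
\[
\min_{\mathcal A}G=F(a_0)+\frac{\kappa R^2}2-\frac{\kappa R^2}4>\frac{\kappa R^2}4 .
\]
This proves the lemma.

\end{document}
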